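\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dY}{\mathfrak{Y}}
\newcommand{\dW}{\R^{d,s}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sTa}{\bar{\mathsf{T}}}
\newcommand{\pD}{\mathcal{D}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\Inner}[2]{\langle #1,#2\rangle}
\newcommand{\NormI}[1]{\lVert #1\rVert_1}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Generalization Bound for Learning\\
MAP Perturbation Models from Sampled Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

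\begin{document}
\maketitle

\begin{abstract}
MAP perturbation models can be trained by comparing each observed structure with a few
sampled structures instead of all feasible ones. Ghoshal and Honorio (2018) gave a uniform
generalization bound for this procedure. In this paper, we give a short proof that needs
just one application of Hoeffding's lemma: rescaling the weights shows that the sampled
structures require no concentration argument. The published statement relies on a lower
bound on score margins that does not follow from its hypotheses, and we show that the
statement is false as printed. We prove it, with the original constants, whenever that
margin bound holds. In general we prove it with one additional term, which is necessary up
to statistical error.
\end{abstract}

\section{Introduction}
In structured prediction, a decoder chooses among exponentially many outputs, such as the
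parse trees of a sentence. A MAP perturbation model \citep{papandreou2011} adds random
noise to the score of each output and returns the maximizer. With Gumbel noise the
prediction follows a conditional random field (CRF), so evaluating the training loss
requires a partition function, which is intractable in general.

\citet{ghoshal2018} proposed to restrict the partition function to the observed output and
a small set of sampled outputs. Their main result, Theorem~2 of their paper, bounds the
expected loss by this surrogate loss plus $\widetilde{\mathcal O}(1/\sqrt m)$, where $m$ is
the number of examples, uniformly over sparse weight vectors and proposal distributions.
Their analysis has four parts: a Rademacher bound for the full CRF loss, an estimate of the
mean approximation error, a second symmetrization with McDiarmid's inequality for the
sampled outputs, and a union bound over the linearly inducible orderings that index the
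proposals.

\paragraph{Our contributions.}
We observe that the condition imposed on the sampled outputs, and also their distribution,
are unchanged when the weights are rescaled, whereas the permitted probability of failure
is proportional to the norm of the weights. The condition therefore never fails. This
removes the last two parts of the analysis and turns the second into a deterministic
inequality (Lemma~\ref{lem:approx}). We prove the first part directly, by a shadow sample
argument (Theorem~\ref{thm:crf}). Besides the inequalities of Jensen and Markov, the only
probabilistic tool is Hoeffding's lemma. The resulting bound (Theorem~\ref{thm:main}) has
smaller error terms than the original, has confidence $1-\delta$ instead of $1-2\delta$,
and holds for every possible draw of the sampled outputs. Section~\ref{sec:related} says
which ideas are borrowed.

One correction is unavoidable. The original proof asserts that an output with strictly the
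highest score wins by at least the smallest non-zero weight in absolute value. This does
not follow from the hypotheses, and \emph{the theorem as printed is false}
(Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} gives the printed inequality for
every non-zero weight vector at which the assertion is true. It also covers all other
non-zero weight vectors, at the price of an explicit term that cannot be removed
(Remark~\ref{rem:tight}).

\section{Preliminaries}
We use the notation of \citet{ghoshal2018}. An input $x$ has a set $\dY(x)$ of at most $r$
feasible outputs, and each pair has a feature vector $\phi(x,y)\in\R^d$. They assume that
non-zero features are at least $1$; our upper bounds do not need this. Weights lie in the
set $\dW$ of vectors in $\R^d$ with at most $s$ non-zero entries, where $1\le s\le d$. For
$w\ne0$ let $\wmin=\min\{|w_j|:w_j\ne0\}$. The stochastic decoder is
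\[
f_{w,\gamma}(x)=\operatorname*{argmax}_{y\in\dY(x)}\ \Inner{\phi(x,y)}{w}+\gamma_y ,
\]
where the $\gamma_y$ are independent Gumbel variables with location $0$ and scale
$\beta>0$. The scale may depend on $w$. By the Gumbel-max identity
\citep{gumbel1954,papandreou2011}, the probability of error is
\begin{equation}\label{eq:softmax}
\ell_w(x,y)=\Pr\nolimits_\gamma\{f_{w,\gamma}(x)\ne y\}
=1-\frac{e^{\Inner{\phi(x,y)}{w}/\beta}}{\sum_{y'\in\dY(x)}e^{\Inner{\phi(x,y')}{w}/\beta}} .
\end{equation}
Let $\pD$ be a distribution on pairs $(x,y)$ with $y\in\dY(x)$, and let
$\sS=((x_i,y_i))_{i=1}^m\sim\pD^m$. The expected loss and the CRF loss are
\[
L(w,\pD)=\E_{(x,y)\sim\pD}\,\ell_w(x,y),\qquad
L(w,\sS)=\frac1m\sum_{i=1}^m\ell_w(x_i,y_i).
\]
Throughout, $\delta\in(0,1)$, $r\ge2$ and $m\ge5$. Nothing is lost by this: for $r=1$ all
losses vanish, and for $m\le4$ the bound to be proved exceeds $1$.

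We use Hoeffding's lemma \citep{hoeffding1963}: if $\xi$ has mean zero and takes values in
an interval of length $1$, then $\E e^{u\xi}\le e^{u^2/8}$ for all real $u$.

\section{Generalization Bound}
We first compare the expected loss with the full CRF loss. This is the only concentration
argument in the proof of the main result.

\begin{theorem}[Generalization bound for the CRF loss]\label{thm:crf}
With probability at least $1-\delta$ over $\sS$, for all $w\in\dW$ and all $\beta>0$,
\[
L(w,\pD)\le L(w,\sS)+\varepsilon_0,\qquad\text{where}\quad
\varepsilon_0=\frac1m+\sqrt{\frac{s\ln(dm^2r)+\ln(1/\delta)}{2m}} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:softmax} and bounded convergence, both losses are continuous functions of
$w/\beta$. So we may take $\beta=1$ and let $w$ range over the countable set $V$ of
rational vectors in $\dW$. Put $G=\sup_{w\in V}\,(L(w,\pD)-L(w,\sS))$, so that $G\le1$.

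Draw an $m\times m$ array $Z$ of independent triples $(x_{ij},y_{ij},\gamma_{ij})$, each
consisting of an example from $\pD$ and an independent Gumbel vector. Independently, choose
i.i.d.\ uniform columns $J_1,\dots,J_m$, and let $\sS$ consist of the examples in positions
$(i,J_i)$. Then $\sS\sim\pD^m$. Define
\[
h_{ij}(w)=\mathbf 1[f_{w,\gamma_{ij}}(x_{ij})\ne y_{ij}],\qquad
X_w=\frac1m\sum_{i=1}^m\Bigl(\frac1m\sum_{j=1}^m h_{ij}(w)-h_{iJ_i}(w)\Bigr).
\]
Given $\sS$ and the $J_i$, the selected entry in row $i$ has mean $\ell_w(x_i,y_i)$ and the
other $m-1$ entries have mean $L(w,\pD)$. Hence
\begin{equation}\label{eq:shadow}
\E[X_w\mid\sS]=(1-\tfrac1m)\,\bigl(L(w,\pD)-L(w,\sS)\bigr).
\end{equation}

Now condition on $Z$ instead. The matrix $h(w)$ is determined by the signs of at most
$m^2(r-1)$ affine functions of $w$, namely the differences in perturbed score between each
$y_{ij}$ and its rivals. Since the noise has a density, almost surely none of these
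functions vanishes at any point of $V$. Recall that $K$ hyperplanes cut $\R^s$ into at most
$(K+1)^s$ open regions. (This is trivial if $K=0$ or $s=0$. By induction, the last
hyperplane splits at most $K^{s-1}$ of the at most $K^s$ earlier regions.) As $V$ is covered
by $\binom ds\le d^s$ coordinate subspaces of dimension $s$, the matrix $h(w)$ takes at most
$N=(dm^2r)^s$ values on $V$.

For each of these matrices, $X_w$ is an average of $m$ independent centered variables, each
confined to an interval of length $1$. For $\lambda>0$, equation \eqref{eq:shadow} with
Jensen's inequality, followed by Hoeffding's lemma summed over the matrices, gives
\[
\E\,e^{\lambda(1-1/m)G}\le\E\max_{w\in V}e^{\lambda X_w}\le Ne^{\lambda^2/(8m)} .
\]
Take $t=\sqrt{\ln(N/\delta)/(2m)}$ and $\lambda=4mt$. By Markov's inequality,
$(1-\frac1m)G\le t$ except with probability $Ne^{-2mt^2}=\delta$. Since $G\le1$, this gives
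$G\le t+\frac1m=\varepsilon_0$.
\end{proof}

\section{Towards an efficient learning algorithm}
For each example and each $w$, a \emph{proposal distribution} produces a random set
$\sT_i\subseteq\dY(x_i)$. As in the analysis of \citet{ghoshal2018}, $\sT_i$ has $n$
elements, except in case (i) of Assumption~\ref{ass} below.\footnote{Outputs other than
$y_i$ may also be repeated, provided that all sums over $\sT_i$ and $\sTa_i$ count them with
multiplicity. The proofs of our upper bounds are unchanged.} The draws need not be
independent, and their law may depend on $y_i$. Write
\[
\sTa_i=\sT_i\cup\{y_i\},\qquad
\Delta_i(y)=\Inner{\phi(x_i,y)-\phi(x_i,y_i)}{w},\qquad
\ell_i=\ell_w(x_i,y_i).
\]
The surrogate loss is the error of the decoder restricted to the sets $\sTa_i$:
\[
L(w,\sS,\sTa)=\frac1m\sum_{i=1}^m\bar\ell_i,\qquad
\bar\ell_i=1-\Bigl(\sum_{y\in\sTa_i}e^{\Delta_i(y)/\beta}\Bigr)^{-1}.
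\]
The original theorem concerns the following proposals (its Definition~1).

\begin{definition}[Order-based proposals, after \citealp{honorio2016}]\label{def}
A proposal distribution is \emph{order-based} if the law of $\sT_i$ depends on $w$ only
through the ranking of $\dY(x_i)$ by the scores $\Inner{\phi(x_i,y)}{w}$.
\end{definition}

\subsection{Generalization bound}
Let $\mu_i(w)=\min_{y\ne y_i}(-\Delta_i(y))$ be the margin of example $i$, with
$\min\emptyset=\infty$. Then $I(w)=\{i:\mu_i(w)>0\}$ is the set of examples whose observed
output has strictly the highest score.

\begin{assumption}[\citealp{ghoshal2018}]\label{ass}
There is $c\in[0,1]$ such that, for every $i$ and every $w\in\dW$, the following holds with
probability at least $1-\NormI w/\sqrt m$ over $\sT_i$:
\[
\text{(i)}\ \ \sT_i=\{y_i\}\ \text{ if } i\in I(w);\qquad\quad
\text{(ii)}\ \ \frac1n\sum_{y\in\sT_i}\Delta_i(y)\ge c\NormI w\ \text{ if } i\notin I(w).
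\]
\end{assumption}

\citet{ghoshal2018} further take $n\ge m^{1/2-c}$ and, for $w\ne0$,
\begin{equation}\label{eq:beta}
\beta\le\min\Bigl(\frac{\NormI w}{\ln m},\frac{\wmin}{\Lambda}\Bigr),
\qquad\text{where}\quad\Lambda=\ln\bigl((r-1)(\sqrt m-1)\bigr)>0 .
\end{equation}
Their Theorem~2 states that, with probability at least $1-2\delta$, uniformly over weights
and proposals,
\begin{equation}\label{eq:GH}
L(w,\pD)\le L(w,\sS,\sTa)+\varepsilon_1+\varepsilon_2,
\end{equation}
where
\begin{align*}
\varepsilon_1&=\frac{\NormI w}{\sqrt m}+\frac1{1+\sqrt m},\\
\varepsilon_2&=2\sqrt{\frac{s(\ln d+2\ln(nr))}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}
+\sqrt{\frac{s(\ln d+2\ln(mr))+\ln(1/\delta)}{2m}} .
\end{align*}

We need two more quantities: the smallest winning margin, and the part of the CRF loss that
comes from noise overturning a correct prediction. They are
\[
\mu(w,\sS)=\min_{i\in I(w)}\mu_i(w),\qquad
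\rho(w,\sS)=\frac1m\sum_{i\in I(w)}\ell_i .
\]
The assertion mentioned in the introduction, made in Case~I of their Lemma~2, is that
$\mu(w,\sS)\ge\wmin$. The following lemma does not use it.

\begin{lemma}[Approximation error]\label{lem:approx}
Fix $\sS$ and an order-based proposal satisfying Assumption~\ref{ass} with
$n\ge m^{1/2-c}$. Let $w\in\dW\setminus\{0\}$ and $0<\beta\le\NormI w/\ln m$. Then every
$\sT=(\sT_i)_{i=1}^m$ in the support of the proposal at $w$ satisfies
\[
L(w,\sS)\le L(w,\sS,\sTa)+\rho(w,\sS)+\frac1{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Replacing $w$ by $tw$, with $t>0$, changes neither the law of $\sT_i$ nor the conditions
(i) and (ii). Their probability of failure is thus at most $t\NormI w/\sqrt m$ for every
$t>0$, and so it is zero. Hence every $\sT_i$ in the support satisfies them.

For $i\in I(w)$ we have $\ell_i-\bar\ell_i\le\ell_i$. For $i\notin I(w)$, Jensen's
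inequality and (ii) give
\[
\frac1{1-\bar\ell_i}\ge\sum_{y\in\sT_i}e^{\Delta_i(y)/\beta}
\ge ne^{c\NormI w/\beta}\ge nm^c\ge\sqrt m ,
\]
so $\ell_i-\bar\ell_i\le1-\bar\ell_i\le1/\sqrt m$. Now average over $i$.
\end{proof}

The main result follows by adding the two bounds.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$ over $\sS$, the following hold simultaneously for all
order-based proposals satisfying Assumption~\ref{ass} with $n\ge m^{1/2-c}$, all
$w\in\dW\setminus\{0\}$, all $0<\beta\le\NormI w/\ln m$, and all $\sT$ in the support of the
proposal at $w$.
\begin{enumerate}
\item[(a)] $L(w,\pD)\le L(w,\sS,\sTa)+\rho(w,\sS)+1/\sqrt m+\varepsilon_0$.
\item[(b)] If $\beta\le\mu(w,\sS)/\Lambda$, and in particular if \eqref{eq:beta} holds and
$\mu(w,\sS)\ge\wmin$, then
\[
L(w,\pD)\le L(w,\sS,\sTa)+\frac2{\sqrt m}+\varepsilon_0
\le L(w,\sS,\sTa)+\varepsilon_1+\varepsilon_2 .
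\]
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:crf} and Lemma~\ref{lem:approx} give (a). In (b), every $i\in I(w)$
satisfies
\[
\frac{\ell_i}{1-\ell_i}=\sum_{y\ne y_i}e^{\Delta_i(y)/\beta}\le(r-1)e^{-\Lambda}
=\frac1{\sqrt m-1},
\]
that is, $\ell_i\le1/\sqrt m$. Thus $\rho(w,\sS)\le1/\sqrt m$, which proves the first
inequality. For the second, $2/\sqrt m$ is at most the first term of $\varepsilon_2$ because
$2\ln2>1$, the term $1/m$ is at most $1/(1+\sqrt m)$, and the square root in
$\varepsilon_0$ is at most the last term of $\varepsilon_2$.
\end{proof}

This completes the proof. The rest of the section explains how Theorem~\ref{thm:main}
relates to the printed statement.

\begin{remark}[When no correction is needed]\label{rem:verbatim}
The inequality $\mu(w,\sS)\ge\wmin$ holds if the features are integers and
$w\in\wmin\mathbb Z^d$. It also holds for all $w\ne0$ if $c>0$ and $s\ge2$. To see this,
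suppose $0<\mu_i(w)<\infty$. Then $\mu_i(-w)<0$, so $\mu_i(w')=0$ at some point $w'$ of a
path from $w$ to $-w$ in $\dW\setminus\{0\}$. No set satisfies (ii) at $w'$, contrary to the
first step of Lemma~\ref{lem:approx}. Hence $\mu(w,\sS)=\infty$, which also shows how
restrictive the original hypotheses are in this range.
\end{remark}

\begin{remark}[The term $\rho$ is necessary]\label{rem:tight}
Replacing $X_w$ by $-X_w$ in the proof of Theorem~\ref{thm:crf} shows that, with
probability at least $1-\delta$, $L(w,\pD)\ge L(w,\sS)-\varepsilon_0$ for all $w$ and
$\beta$. In the setting of Theorem~\ref{thm:main}, with no repeated outputs, we have
$\bar\ell_i\le\ell_i$ for all $i$, and $\bar\ell_i=0$ for $i\in I(w)$ by (i). Therefore
\[
L(w,\pD)\ge L(w,\sS,\sTa)+\rho(w,\sS)-\varepsilon_0 .
\]
So part (a) is tight up to $2\varepsilon_0+1/\sqrt m$ for every data distribution and every
admissible proposal.
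\end{remark}

\subsection{Examples of proposal distributions}
Our first example shows that the hypothesis on the margin in Theorem~\ref{thm:main}(b)
cannot be dropped.

\begin{proposition}\label{prop:counter}
Fix $\delta\in(0,1/2)$. For every sufficiently large $m$ there is an instance satisfying
all the hypotheses of \citet{ghoshal2018} in which \eqref{eq:GH} fails at a non-zero $w$
with probability one.
\end{proposition}

\begin{proof}
Let $d=s=n=c=1$, $r=3$ and $\eta=1/\ln m$. There is one input $x$. Its outputs $a,b,o$ have
features $1+\eta,\,1,\,0$, and $\pD$ is the point mass at $(x,a)$. The proposal returns
$\{a\}$ if $w>0$, $\{o\}$ if $w<0$, and $\{b\}$ if $w=0$. It is order-based and satisfies
Assumption~\ref{ass}, since $\Delta_i(o)=(1+\eta)|w|$ for $w<0$. The scale $\beta=\eta|w|$
satisfies \eqref{eq:beta}, since $2(\sqrt m-1)\le m$.

At $w=1$ the surrogate loss is $0$, while
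$L(1,\pD)\ge1/(1+e^{\eta/\beta})=1/(1+e)$. But $\varepsilon_1+\varepsilon_2\to0$ as
$m\to\infty$.
\end{proof}

The same instance shows why we exclude $w=0$, where $\wmin$ is undefined: there the
expected loss is $2/3$ and the surrogate loss is $1/2$.

Restricting to binary features does not rescue the printed statement. Take $d=s=2$ and
$c=0$. Give $a$ the feature $(1,0)$, and give $n=\lceil\sqrt m\rceil$ rivals the feature
$(0,1)$. Propose $\{a\}$ if $w_1>w_2$, and the rivals otherwise. The scale
$\beta=\eta\wmin$ satisfies \eqref{eq:beta}. At $w=(1+\eta,1)$ the surrogate loss is $0$ and
the expected loss is $n/(n+e)$.

\begin{remark}[Proposals that depend on the norm]\label{rem:norm}
A sampler whose exploration rate depends on $\NormI w$, such as Algorithm~1 of
\citet{ghoshal2018}, is in general not order-based. Our argument extends to any such
sampler that satisfies Assumption~\ref{ass}, if its randomness is shared between weight
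vectors as follows. Take i.i.d.\ uniform variables $U_1,\dots,U_m$ on $(0,1)$, independent
of $\sS$. For each $w$, generate $\sT_i$ from $U_i$ by inverse transform sampling, listing
first the sets that violate (i) or (ii). A violation then requires
$U_i\le\NormI w/\sqrt m$.

\citet{massart1990} proved that for $\delta\le1/2$, with probability at least $1-\delta$,
\[
\frac1m\,\#\{i:U_i\le u\}\le u+\sqrt{\frac{\ln(1/\delta)}{2m}}\qquad\text{for all }u\ge0 .
\]
Bounding $\ell_i-\bar\ell_i$ by $1$ at each violation thus adds at most
$\NormI w/\sqrt m+\sqrt{\ln(1/\delta)/(2m)}$ to Lemma~\ref{lem:approx}. These are exactly
the two terms of $\varepsilon_1+\varepsilon_2$ that we have not used. So for this sampler,
with probability at least $1-2\delta$, inequality \eqref{eq:GH} holds for all $w$ and
$\beta$ as in Theorem~\ref{thm:main}(b).
\end{remark}

\section{Related Work}\label{sec:related}
The closest work is that of \citet{ghoshal2018}, and we know of no other proof of their
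theorem. Besides the model and the statement, we take from them the idea of fixing the
Gumbel noise before counting decoders, the split according to whether $i\in I(w)$, and the
two elementary estimates of partition functions in Lemma~\ref{lem:approx} and
Theorem~\ref{thm:main}(b). Their Lemmas~2 and~3 spend all of
$\varepsilon_1+\varepsilon_2$ on the difference $L(w,\sS)-L(w,\sS,\sTa)$. Passing to
$L(w,\pD)$ by their Theorem~1 would add an error term that is absent from \eqref{eq:GH}.
The rescaling step, which we have not seen used for this problem, leaves room for that
passage within the stated constants.

Training on sampled outputs with order-based proposals was introduced for max-margin losses
by \citet{honorio2016} and extended to latent variables by \citet{bello2018}. Those papers
perturb the weights and make different assumptions on the proposal.

The technique behind Theorem~\ref{thm:crf} is classical. Shadow samples are due to
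\citet{vapnik1971}, and the use of $m^2$ points to obtain the exponent $2mt^2$ to
\citet{devroye1982}. \citet{catoni2004} arranges a large shadow sample in exchangeable rows
and integrates it out by Jensen's inequality. Selecting one random entry in each row also
appears in \citet{steinke2020}. The bound on the number of regions is a weak form of
Schl\"afli's classical count.

\section{Concluding remarks}
Under the original hypotheses, the surrogate loss generalizes because it is
deterministically within $\rho(w,\sS)+1/\sqrt m$ of the CRF loss. The proof also shows that
these hypotheses are strong: with an order-based proposal, Assumption~\ref{ass} permits no
failures at all. It would be useful to find weaker conditions that efficient samplers
provably meet, and to bound $\rho(w,\sS)$ without solving the inference problem.

\end{document}
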